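\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\KL}{\mathrm{D_{KL}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{Limits of Information Gain in Prediction Markets:\\
Sharp Polynomial Rates for Latent Types\\ with a Common Noise Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the latent-type model of Madrigal-Cianci, Monsalve Maya and Breakey, the posterior on a prediction market's outcome concentrates exponentially when a Kullback--Leibler projection gap is positive. We show that the expected information gain can saturate far more slowly, and we find its exact order.

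Consider one noise type, $p$ informed types and $q$ adversarial types, with $p>q\ge1$. The types share a known smooth noise law and scale. The drift magnitudes have a prior density bounded above and below on a unit cube, the weights are Dirichlet with parameters above $1/2$, and the gating logits are bounded. The gap is then positive almost surely. Yet at constant volume, the entropy of the outcome after $T$ periods has exact order
\[
T^{-1/4}\quad\text{if }p=q+1,\qquad\qquad T^{-(p+q)/(8q+2)}\quad\text{if }p\ge q+2.
\]
The upper bounds hold for every volume design. For $p\ge3q$ they remain sharp on finitely many volume levels with freely varying gates. At constant volume and for $p=q+1$, averaging the exponential rate over the prior overestimates the entropy by a factor of order $(\log T)^{q-1}$.
\end{abstract}

\section{Introduction}

An analyst who reads an outcome from a market history rarely knows who was trading. Madrigal-Cianci, Monsalve Maya and Breakey \cite{MMB} treat this as a Bayesian inverse problem. Log-odds increments come from a volume-gated mixture of trader types, whose weights and drifts form a nuisance parameter $\theta$. At a fixed $\theta$, the posterior error for the outcome $Y$ decays at an exponential rate given by a KL projection gap \cite[Theorems 4.2 and 4.3]{MMB}. To compare markets, they propose the expected information gain, which is the mutual information between $Y$ and the history. They bound it by the prior entropy and give no rate.

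Mutual information averages over $\theta$, so it is sensitive to rare markets with a small gap. One polynomial obstruction is easy to see: $N$ unknown drifts all lie below $T^{-1/2}$ with prior probability of order $T^{-N/2}$. The true obstruction is much stronger when adversarial and informed traders share a noise law. With three informed types and one adversarial type, the easy bound is $T^{-2}$, while the correct order at constant volume is $T^{-2/5}$.

\subsection{Contributions}

The first three results concern the common-noise model of Section~\ref{sec:model}.

\paragraph{The exact saturation rate.} For all $p>q\ge1$ we determine the order of the residual entropy at constant volume, with no logarithmic slack (Theorem~\ref{thm:main}). No volume design has a slower order. The upper bound identifies the outcome with the sign of the median eigenvalue of a Toeplitz matrix of size $2q+1$.

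\paragraph{A limit on the value of volume.} Suppose the gates vary freely over finitely many volume levels. Then the order does not improve when $p\ge3q$, and it remains slower than $T^{-1/2}$ when $p\le3q$ (Theorem~\ref{thm:levels}).

\paragraph{The accuracy of the gap as a diagnostic.} At constant volume, the prior mass of markets with gap at most $1/T$ has the order of the Bayes risk when $p\ge q+2$. It is larger by a factor of order $(\log T)^{q-1}$ when $p=q+1$ (Theorem~\ref{thm:gap}).

\paragraph{The three-type example.} In the example of \cite{MMB}, heavier tails mark out the manipulator. Under the conditions of Proposition~\ref{prop:example}, its rate is exactly $1/T$.

\subsection{Paper Organization}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} describes their limits. Complete proofs are in Appendix~\ref{app}.

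\section{Background and Related Work}
\label{sec:related}

\subsection{Bayes Risk and Marginal Likelihoods}

Polynomial Bayes risks for adjacent hypotheses in regular families are classical \cite{RS,JT}. Mixtures are singular where components merge, and those regions determine our rates. Singular learning theory \cite{Wat} and the analysis of overfitted mixtures \cite{CR,RM} describe marginal likelihoods and posteriors at a fixed true law. Here the true law is integrated out, and the dominant region moves toward a singularity as $T$ grows. We know of no earlier determination of these integrated rates.

\subsection{Rates for Finite Mixtures}

The scale $T^{-1/4}$ at which two components become distinguishable goes back to Chen \cite{Chen}. Heinrich and Kahn \cite{HK} obtained the minimax rate $T^{-1/(4K-2)}$ for estimating $K$ components, and Wu and Yang \cite{WY} attained it for Gaussian mixtures by a method of moments. Balanov, Bendory and Edidin \cite{BBE} study minimax sample complexity for general latent-variable models with weak signal. We borrow moment matching from this literature. A Bayes risk also requires the prior mass of the confusable configurations, with an upper bound covering every way in which drifts can cluster.

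\subsection{Moment Matrices}

Counting positive and negative roots by the signature of a quadratic form is Hermite's method \cite{BPR}. Moment matrices were used to count mixture components by Lindsay \cite{Lin} and by Dacunha-Castelle and Gassiat \cite{DG}. Our choice of interpolation nodes follows the maximal-volume principle \cite{GT}. The main new ingredients are the small-ball estimates for the median eigenvalue in Lemmas~\ref{lem:small} and~\ref{lem:weighted}.

\section{Model and Bayesian Formulation}
\label{sec:model}

\subsection{Types, Gates and Prior}

Let $\Pbb(Y=1)\in(0,1)$ and fix volumes $v_{1:T}$, with $T\ge2$. Put $N=p+q$. Type $0$ is noise, types $1,\dots,p$ are informed, and types $p+1,\dots,N$ are adversarial. Their signed drifts are
\[
z_0=0,\qquad z_k=\mu_k\ \ (1\le k\le p),\qquad z_k=-\mu_k\ \ (p<k\le N),\qquad \mu\in[0,1]^N.
\]
The restriction $\mu_k\ge0$ is the orientation constraint of \cite{MMB}. Given $Y$ and $\theta=(\omega,\mu,\gamma)$, the log-odds increments are independent, and
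\[
\Delta X_t=(2Y-1)z_k+\sigma_t\varepsilon_t
\quad\text{with probability}\quad
\rho_k(v_t)=\frac{\omega_ke^{a_k(v_t;\gamma)}}{\sum_j\omega_je^{a_j(v_t;\gamma)}}.
\]
Here $\omega$ lies in the closed simplex, and $\varepsilon_t$ is independent of the type and has density $g$. Both $g$ and $\sigma_t=\sigma(v_t)$ are known.

\begin{assumption}[Bounded gates and scales]\label{ass:design}
There is a constant $A\ge1$ with $|a_k(v_t;\gamma)|\le A$ and $1/A\le\sigma_t\le A$ for all $k,t,\gamma$.
\end{assumption}

\begin{assumption}[Prior]\label{ass:prior}
The parameter $\theta\sim\Pi$ is independent of $Y$, and $\omega,\mu,\gamma$ are independent. The weights are $\mathrm{Dirichlet}(\alpha_0,\dots,\alpha_N)$ with $\alpha:=\min_k\alpha_k>1/2$. The density of $\mu$ is bounded above and below by positive constants on $[0,1]^N$.
\end{assumption}

\begin{assumption}[Smooth noise]\label{ass:noise}
The density $g$ is positive and smooth, and for all $j\ge1$ and $U>0$,
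\[
\int\frac{\sup_{|u|\le U}g^{(j)}(x-u)^2}{\inf_{|u|\le U}g(x-u)}\,dx<\infty.
\]
\end{assumption}

Gaussian noise and all Student laws satisfy Assumption~\ref{ass:noise}, which is needed only for the lower bounds. Positive constants $c,C$ may depend on $p,q,A,g$ and the priors, but not on $T$ or $\theta$. We write $\asymp$ for equality up to such constants.

\subsection{Residual Entropy and the Projection Gap}

The amount by which the expected information gain falls short of its ceiling is
\[
\cR_T:=H(Y)-I(Y;\Delta X_{1:T})=H(Y\mid\Delta X_{1:T}).
\]
All our bounds for $\cR_T$ also hold for the Bayes classification error and for the expected posterior probability of the wrong outcome (Lemma~\ref{lem:reduce}).

Let $P_{y,\theta}$ be the law of $\Delta X_{1:T}$. The projection gap of \cite{MMB} is
\[
\delta_T(y,\theta):=\inf_{\theta'}\frac1T\KL(P_{y,\theta}\,\|\,P_{1-y,\theta'}).
\]

\section{Inverse-Problem Analysis: Separation and Saturation Rates}
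\label{sec:theory}

Unless stated otherwise, Assumptions~\ref{ass:design}--\ref{ass:noise} hold and $p>q\ge1$.

\subsection{Outcome Separation by a Median Eigenvalue}

Let $\hat g$ be the characteristic function of $g$. Fix $\kappa\in(0,1]$ such that $|\hat g(u)|\ge1/2$ for $|u|\le(2q+1)\kappa A$. Put $\zeta(x)=e^{i\kappa x}$ and $\bar\rho_k=T^{-1}\sum_t\rho_k(v_t)$. On complex polynomials $R$ of degree at most $2q$, with the Euclidean norm on coefficients, define the Hermitian form
\[
M_{y,\theta}(R)=\sum_k\bar\rho_k\sin\bigl(\kappa(2y-1)z_k\bigr)\,\bigl|R\bigl(\zeta((2y-1)z_k)\bigr)\bigr|^2.
\]
Order its eigenvalues as $\lambda_1\ge\dots\ge\lambda_{2q+1}$, and let $\Lambda(\theta)=\lambda_{q+1}(M_{1,\theta})$. As matrices, $M_{0,\theta}=-\overline{M_{1,\theta}}$, so changing the outcome negates the spectrum.

Write $x_i=\mu_i$ for $i\le p$ and $u_j=\mu_{p+j}$ for $j\le q$. For $J\subset\{1,\dots,p\}$ set
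\[
\phi_J(x)=x\prod_{j=1}^q(x+u_j)^2\prod_{k\in J}(x-x_k)^2.
\]

\begin{proposition}[Separation with active adversaries]\label{prop:sep}
For all $y$ and $\theta$, we have $\Lambda(\theta)\ge0$ and $\delta_T(y,\theta)\ge c\Lambda(\theta)^2$. If the informed weights are positive and the $x_i$ are positive and distinct, there is a set $J$ of size $q$ such that
\begin{equation}\label{eq:eig}
\Lambda(\theta)\ge c\,\omega_i\phi_J(x_i)\qquad\text{for all }i\in\{1,\dots,p\}\setminus J.
\end{equation}
In particular, $\inf_T\delta_T(y,\theta)>0$ for $\Pi$-almost every $\theta$.
\end{proposition}

The sufficient condition in \cite[Theorem 4.1]{MMB} uses periods without manipulation. In the present model, adversaries may trade in every period and carry most of the weight.

\subsection{The Rate of Information Gain}

\begin{theorem}[Exact saturation rate]\label{thm:main}
Define
\[
r(p,q)=\begin{cases}1/4,&p=q+1,\\[2pt] \dfrac{p+q}{8q+2},&p\ge q+2.\end{cases}
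\]
For every volume design, $\cR_T\le CT^{-r(p,q)}$. At constant volume, $\cR_T\asymp T^{-r(p,q)}$.
\end{theorem}

\begin{proof}[Proof sketch]
Two configurations hide the outcome. If all drifts are of size $s$, the two outcomes can share $4q$ moments. They are then confusable when $Ts^{8q+2}$ is small, which has prior mass of order $s^{p+q}$. If $p=q+1$, it is enough for two informed drifts to lie within $cT^{-1/4}$ of each other. Small-ball estimates for $\Lambda$ show that nothing else contributes more. See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

\begin{remark}[Other type counts]
The case $q>p\ge1$ follows by exchanging the two groups and the two outcomes. If $p=q\ge1$ and volume is constant, then $\cR_T\ge c$ for all $T$ (Appendix~\ref{app:lower}).
\end{remark}

\subsection{Several Volume Levels}

\begin{definition}[Free gates]
The gates are \emph{free} on levels $v^{(1)},\dots,v^{(L)}$ if, for every $\rho^*$ in the open simplex, the prior law of $(\rho(v^{(1)}),\dots,\rho(v^{(L)}))$ dominates a positive multiple of Lebesgue measure near $(\rho^*,\dots,\rho^*)$.
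\end{definition}

This holds, for example, if every level has its own logits and their joint prior density is bounded below near zero.

\begin{theorem}[Lower bound with volume gating]\label{thm:levels}
Suppose the volumes lie in a fixed finite set on which the gates are free. Put $n=\min\{4q,p+q\}$. Then, with $c$ depending also on that set and the gates,
\[
\cR_T\ge c\,T^{-(p+q)/(2n+2)}.
\]
Hence $\cR_T\asymp T^{-r(p,q)}$ if $p\ge3q$, and $\sqrt T\,\cR_T\to\infty$ if $p\le3q$.
\end{theorem}

\subsection{Averaging the Projection Gap}

One might expect $\cR_T$ to behave like the prior average of $e^{-T\delta_T}$. The next result says when it does.

\begin{theorem}[Prior mass of small gaps]\label{thm:gap}
At constant volume,
\[
\int e^{-T\delta_T(1,\theta)}\,\Pi(d\theta)\asymp\Pi\{T\delta_T(1,\theta)\le1\}\asymp
\begin{cases}T^{-1/4}(\log T)^{q-1},&p=q+1,\\ T^{-r(p,q)},&p\ge q+2.\end{cases}
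\]
\end{theorem}

\begin{remark}[Interpretation]
Let $p=q+1\ge3$, and condition on $Y=1$ and $T\delta_T(1,\theta)\le1$. Every such market has a rival under the wrong outcome at bounded total divergence. Nevertheless, Theorems~\ref{thm:main} and~\ref{thm:gap} show that the Bayes classifier errs with conditional probability $O((\log T)^{1-q})$. It uses information that the gap ignores: a tight cluster of drifts is more probable on the side with more types.
\end{remark}

\subsection{The Three-Type Example}

In \cite[Example 3.1]{MMB}, type $1$ is Gaussian with drift $(2y-1)\mu_1(1-e^{-\lambda_1v})$ and scale $\sigma_1/\sqrt{1+\kappa_1v}$. Type $2$ is centered Gaussian with scale $\sigma_2$. Type $3$ is Student $t_\nu$ with drift $-(2y-1)\mu_3\1\{v>\tau_3\}$ and scale $\sigma_3$. The next statement uses this notation, and all these parameters may be unknown.

\begin{proposition}[A manipulator with heavier tails]\label{prop:example}
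Suppose the volumes and $\lambda_1,\kappa_1,\sigma_1,\sigma_2,\sigma_3,\nu$ lie in a fixed compact subset of $(0,\infty)$, and the softmax logits are bounded. Suppose a fixed positive fraction of the volumes exceeds every admissible $\tau_3$. Let $\omega$ be Dirichlet with $\alpha_1,\alpha_3>1$. Let $(\mu_1,\mu_3)$ be independent of the other parameters, with density bounded above and below on $[0,1]^2$. Then $\cR_T\asymp1/T$, with constants depending on these data.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

Exponential concentration at a fixed nuisance parameter does not extend to expected information gain, even when almost every market is identifiable. In the common-noise model at constant volume, the rate is set by the numbers of informed and adversarial types, and is the same for Gaussian and Student noise.

We have not determined the leading constants or their growth in $p$ and $q$. The exact exponent remains open for several volume levels when $p<3q$, and for low-dimensional gates observed at many levels. Unknown type-specific scales change the geometry, and we treat them only in Proposition~\ref{prop:example}.

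\appendix
\section{Proofs and Auxiliary Results}
\label{app}

Let $m_y$ be the density of $\int P_{y,\theta}\,\Pi(d\theta)$, and let $\Ebb_y$ denote expectation under it. Put $d=p-q$.

\subsection{Reduction to the marginal likelihoods}

\begin{lemma}\label{lem:reduce}
For every real statistic $Z$,
\[
c\int\min(m_0,m_1)\le\cR_T\le C\bigl(\Ebb_1e^{-Z}\,\Ebb_0e^{Z}\bigr)^{1/2}.
\]
The same holds for the Bayes error and the expected posterior probability of the wrong outcome.
\end{lemma}

\begin{proof}
Let $\pi_T$ be the posterior probability of $Y=1$. The three quantities equal $\Ebb f(\pi_T)$, where $f(x)$ is the binary entropy, $\min(x,1-x)$ or $2x(1-x)$. In each case
$c\min(x,1-x)\le f(x)\le C\sqrt{x(1-x)}$.
They therefore lie between $c\int\min(m_0,m_1)$ and $C\int\sqrt{m_0m_1}$. Apply Cauchy--Schwarz to $\sqrt{m_1e^{-Z}}\sqrt{m_0e^Z}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sep}}

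We use that $\bar\rho_k\ge e^{-2A}\omega_k$, that $|\zeta(x)-\zeta(x')|\asymp|x-x'|$ on $[-1,1]$, and that $\sin\kappa x\asymp x$ on $[0,1]$.

\paragraph{Step 1: Removing the adversaries.}
Consider the $(q+1)$-dimensional space of polynomials
\[
R(\xi)=V(\xi)\prod_{j=1}^q\bigl(\xi-\zeta(-u_j)\bigr),\qquad\deg V\le q.
\]
On this space $\|R\|\le C\|V\|$, and
\begin{equation}\label{eq:restrict}
M_{1,\theta}(R)\ge c\sum_{l=1}^pW_l\,|V(\zeta(x_l))|^2,\qquad W_l:=\omega_lx_l\prod_j(x_l+u_j)^2.
\end{equation}
The Courant--Fischer theorem gives $\Lambda\ge0$.

\paragraph{Step 2: Choosing the nodes.}
For $I\subset\{1,\dots,p\}$ put
\[
D(I)=\prod_{l\in I}W_l\prod_{k,l\in I,\ k<l}(x_k-x_l)^2.
\]
Under the hypotheses of \eqref{eq:eig}, these numbers are positive. Let $J$ maximize $D$ among sets of size $q$. Fix $i\notin J$ and put $I=J\cup\{i\}$. For $l\in I$,
\[
W_l\prod_{k\in I\setminus\{l\}}(x_l-x_k)^2=\frac{D(I)}{D(I\setminus\{l\})}\ge\frac{D(I)}{D(J)}=\omega_i\phi_J(x_i).
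\]
Lagrange interpolation gives
\[
\|V\|^2\le C\sum_{l\in I}\frac{|V(\zeta(x_l))|^2}{\prod_{k\in I\setminus\{l\}}(x_l-x_k)^2}.
\]
With \eqref{eq:restrict}, these yield $M_{1,\theta}(R)\ge c\,\omega_i\phi_J(x_i)\|R\|^2$. Courant--Fischer proves \eqref{eq:eig}. Its right side does not depend on $T$.

\paragraph{Step 3: Estimating the matrix.}
For integers $|n|\le2q+1$ and $0\le j,l\le2q$, define
\[
\hat\varphi(n)=\frac1T\sum_t\frac{e^{in\kappa\Delta X_t}}{\hat g(n\kappa\sigma_t)},\qquad
\widehat M_{jl}=\frac{\hat\varphi(l-j+1)-\hat\varphi(l-j-1)}{2i}.
\]
Under $P_{y,\theta}$, the matrix $\widehat M$ is an average of independent, uniformly bounded Hermitian matrices, and its mean is $M_{y,\theta}$. Hoeffding's inequality, applied to each entry, gives
\begin{equation}\label{eq:hoeff}
\Ebb_{P_{y,\theta}}\exp\bigl(2\sqrt T\,\|\widehat M-M_{y,\theta}\|\bigr)\le C.
\end{equation}
Let $\mathrm{TV}_t$ be the total variation distance between the laws of $\Delta X_t$ under $(y,\theta)$ and $(1-y,\theta')$. The inequalities of Weyl, Pinsker and Jensen give
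\[
\Lambda(\theta)+\Lambda(\theta')\le\|M_{y,\theta}-M_{1-y,\theta'}\|\le\frac CT\sum_t\mathrm{TV}_t
\le C\sqrt{\KL(P_{y,\theta}\|P_{1-y,\theta'})/T}.
\]
Since $\Lambda(\theta')\ge0$, we obtain $\delta_T(y,\theta)\ge c\Lambda(\theta)^2$. \qed

\subsection{Upper bounds}
\label{app:upper}

Any subvector of $\omega$ that omits at least two coordinates has density at most $C\prod\omega_k^{\alpha-1}$ on the unit cube, because the omitted Dirichlet parameters sum to more than one. Both lemmas below use this bound.

\begin{lemma}[Small-ball estimate]\label{lem:small}
Let $d\ge2$ and $\beta=(2q+d)/(4q+1)$. Then $\Pi\{\Lambda\le t\}\le Ct^\beta$ for all $t>0$.
\end{lemma}

\begin{proof}
Fix $J$ of size $q$, and let $\ell(t)$ be the length of $\{x\in[0,1]:\phi_J(x)\le t\}$. This is a function of $((x_k)_{k\in J},u)\in[0,1]^{2q}$. Write $\|\cdot\|_d$ for the Lebesgue $L^d$ norm in these variables. Use \eqref{eq:eig}, take a union bound over $J$, and integrate the $d$ pairs $(\omega_i,x_i)$ with $i\notin J$. This gives
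\begin{equation}\label{eq:union}
\Pi\{\Lambda\le t\}\le C\Bigl\|\int_0^1\ell(Ct/w)\,w^{\alpha-1}\,dw\Bigr\|_d^d.
\end{equation}

\emph{Step 1: Rescaling.} For $s\in\{1,\frac12,\frac14,\dots\}$, let $\ell_s(t)$ be the contribution of $[s/2,s]$ to $\ell(t)$. Substitute $x=s\xi$, $x_k=s\tilde x_k$ and $u_j=s\tilde u_j$, and put $\tau=t/s^{4q+1}$. The condition $\phi_J(x)\le t$ implies
\begin{equation}\label{eq:scaled}
\prod_{k\in J}\frac{|\xi-\tilde x_k|}{1+\tilde x_k}\le\epsilon:=\frac{C\sqrt\tau}{\prod_k(1+\tilde x_k)\prod_j(1+\tilde u_j)}.
\end{equation}
Let $\tilde\ell$ be the length of the set of $\xi\in[1/2,1]$ satisfying \eqref{eq:scaled}. Then
\[
\|\ell_s(t)\|_d^d\le s^{2q+d}\int_{[0,\infty)^{2q}}\tilde\ell^{\,d}\,d\tilde x\,d\tilde u.
\]

\emph{Step 2: One scale.} For all $a\ge0$ and $b>0$, the set $\{\xi\in[1/2,1]:|\xi-a|\le b(1+a)\}$ has length at most $8b$. This is immediate for $a\le3$, and for $a>3$ the set is empty unless $b\ge1/2$. Some factor in \eqref{eq:scaled} is at most $\epsilon^{1/q}$, so $\tilde\ell\le C\min(1,\epsilon^{1/q})$.

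Fix $h\in(1,1+(d-1)/q)$ and write $h=h_0(1+(d-1)/q)$, where $0<h_0<1$. Bound $d-1$ factors of $\tilde\ell^{\,d}$ by $C\epsilon^{h_0/q}$, and the last by Markov's inequality with exponent $h_0$. This gives
\[
\tilde\ell^{\,d}\le C\epsilon^h\int_{1/2}^1\prod_{k\in J}\Bigl(\frac{1+\tilde x_k}{|\xi-\tilde x_k|}\Bigr)^{h_0}d\xi.
\]
Since $h>1>h_0$, the integrals $\int_0^\infty(1+a)^{-h}da$ and $\int_0^\infty(1+a)^{h_0-h}|\xi-a|^{-h_0}da$ are bounded uniformly in $\xi\in[1/2,1]$. Hence
\[
\|\ell_s(t)\|_d^d\le C_h\,s^{2q+d}\tau^{h/2}=C_h\,t^\beta\tau^{h/2-\beta}.
\]

\emph{Step 3: Summing the scales.} Because $d\ge2$,
\[
0<2\beta-1=\frac{2d-1}{4q+1}<\frac{d-1}{q}.
\]
We may therefore take $h=2\beta\pm2\eta$ for a small $\eta>0$, which gives
$\|\ell_s(t)\|_d^d\le Ct^\beta\min(\tau,1/\tau)^\eta$.
As $s$ varies, $\tau$ runs through a geometric sequence. Minkowski's inequality yields $\|\ell(t)\|_d\le Ct^{\beta/d}$. Finally, $\beta/d\le(q+1)/(4q+1)\le2/5<\alpha$. A second application of Minkowski's inequality, in \eqref{eq:union}, proves the lemma.
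\end{proof}

When $d=1$, the unweighted small-ball probability carries a factor $(\log(1/t))^{q-1}$. We remove it using the neighboring eigenvalues
\[
\Lambda^+=\lambda_q(M_{1,\theta}),\qquad\Lambda^-=-\lambda_{q+2}(M_{1,\theta}).
\]

\begin{lemma}[Weighted small-ball estimate]\label{lem:weighted}
Let $d=1$. Then $\Lambda^->0$ almost surely, and there is $\eta\in(0,1/2)$ such that for all $t>0$,
\begin{align}
\int_{\{\Lambda\le t\}}\Bigl(\frac{t+\Lambda^+}{\Lambda^-}\Bigr)^\eta d\Pi&\le C\sqrt t,\label{eq:weighted}\\
\Pi\{\Lambda\le t\}&\le C\sqrt t\,\bigl(1+\log_+(1/t)\bigr)^{q-1}.\label{eq:unweighted}
\end{align}
\end{lemma}

\begin{proof}
Split the parameter space into finitely many pieces and relabel the informed types on each. We may then assume that \eqref{eq:eig} holds with $J=\{1,\dots,q\}$, and that $x_1$ is the closest of $x_1,\dots,x_q$ to $x:=x_{q+1}$. Put $w=\omega_{q+1}$ and
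\[
F=\frac1{\sqrt{wx}\,\prod_j(x+u_j)},\qquad
G=\prod_{k=2}^q|x-x_k|,\qquad
\Psi=\prod_j\omega_{p+j}u_j^{2q+3}\prod_{j<l}(u_j-u_l)^2.
\]
Empty products equal one. Note that $F\ge2^{-q}$ and $G\le1$, and that none of $F,G,\Psi$ involves $x_1$. By \eqref{eq:eig},
\begin{equation}\label{eq:near}
\Lambda\le t\quad\Longrightarrow\quad|x-x_1|\,G\le C\sqrt t\,F.
\end{equation}

\emph{Step 1: The neighboring eigenvalues.} Consider the $q$-dimensional space of polynomials $R(\xi)=V(\xi)\prod_{i=1}^{q+1}(\xi-\zeta(x_i))$ with $\deg V\le q-1$. Since $u_j+x_i\ge u_j$,
\[
-M_{1,\theta}(R)\ge c\sum_j\omega_{p+j}u_j^{2q+3}|V(\zeta(-u_j))|^2\ge c\Psi\|R\|^2,
\]
where the last step is Lagrange interpolation. Thus $\Lambda^-\ge c\Psi$.

For $2\le k\le q$, moving $x_1$ and $x_k$ to $x$ changes $M_{1,\theta}$ by at most $C|x-x_k|$. The new matrix has at most $q-1$ positive eigenvalues, because at most $q-1$ distinct positive drifts remain. Hence $\Lambda^+\le C|x-x_k|$, and so $\Lambda^+\le CG^{1/q}$. This last bound is trivially true when $q=1$.

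\emph{Step 2: Integrability.} Give $x$ and the $u_j$ Lebesgue measure on $[0,1]$. Give each of $w,\omega_{p+1},\dots,\omega_N$ the measure $a^{\alpha-1}da$ on $[0,1]$. We have
\[
F\le w^{-1/2}x^{-3/4}\prod_ju_j^{-1+1/(4q)}.
\]
As $\alpha>1/2$, it follows that $F\in L^{1+\epsilon}$ for some $\epsilon>0$. Each factor of $\Psi$ has an integrable negative power. By H\"older's inequality, $F\Psi^{-\eta}$ is integrable for small $\eta$.

\emph{Step 3: Integration.} By \eqref{eq:near} and Step 1, the integral over $x_1$ of the integrand in \eqref{eq:weighted} is at most
\[
C\Psi^{-\eta}\bigl(t^\eta+G^{\eta/q}\bigr)\min\{1,\sqrt t\,F/G\}\le C\sqrt t\,F\Psi^{-\eta}G^{-1+\eta/q}.
\]
For the term $t^\eta$ we used $\min(1,a)\le a^{1-2\eta}$. The power of $G$ is integrable in $x_2,\dots,x_q$, uniformly in $x$. Step 2 now proves \eqref{eq:weighted}.

For $0<\epsilon\le1$ we have the elementary identity
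\begin{equation}\label{eq:vol}
\mathrm{Leb}\Bigl\{b\in[0,1]^q:\prod_kb_k\le\epsilon\Bigr\}=\epsilon\sum_{j=0}^{q-1}\frac{\log^j(1/\epsilon)}{j!}.
\end{equation}
Since $F\ge2^{-q}$, the points $(x_1,\dots,x_q)$ allowed by \eqref{eq:near} have volume at most $C\sqrt t\,F(1+\log_+(1/t))^{q-1}$. Integrating $F$ gives \eqref{eq:unweighted}.
\end{proof}

\subsubsection{Proof of the upper bound in Theorem~\ref{thm:main}}

In both cases we use the inequality
\begin{equation}\label{eq:shell}
e^{-\sqrt T\Lambda}\le\sum_{j\ge1}e^{1-j}\,\1\{\Lambda\le j/\sqrt T\}.
\end{equation}

\paragraph{Case $d\ge2$.}
Take $Z=\sqrt T\lambda_{q+1}(\widehat M)$. By Weyl's inequality and \eqref{eq:hoeff}, both $\Ebb_1e^{-Z}$ and $\Ebb_0e^Z$ are at most $C\int e^{-\sqrt T\Lambda}d\Pi$. By \eqref{eq:shell} and Lemma~\ref{lem:small}, this is at most $CT^{-\beta/2}=CT^{-r(p,q)}$. Apply Lemma~\ref{lem:reduce}.

\paragraph{Case $d=1$.}
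Take $Z=S(\widehat M)$, where
\[
S(M)=\sqrt T\lambda_{q+1}(M)+\eta\log\frac{1+\sqrt T|\lambda_{q+2}(M)|}{1+\sqrt T|\lambda_q(M)|}.
\]
The function $S$ is $2\sqrt T$-Lipschitz in operator norm, and $S(M_{0,\theta})=-S(M_{1,\theta})$. By \eqref{eq:hoeff}, both $\Ebb_1e^{-Z}$ and $\Ebb_0e^Z$ are at most
\[
C\int e^{-\sqrt T\Lambda}\Bigl(\frac{T^{-1/2}+\Lambda^+}{T^{-1/2}+\Lambda^-}\Bigr)^\eta d\Pi
\le C\sum_{j\ge1}e^{-j}\bigl(j/\sqrt T\bigr)^{1/2}\le CT^{-1/4}.
\]
Here we used \eqref{eq:shell} and \eqref{eq:weighted}. Apply Lemma~\ref{lem:reduce}. \qed

\subsection{Lower bounds}
\label{app:lower}

With $L$ volume levels, the likelihood depends on $\theta$ only through
$\vartheta=(\mu,\rho(v^{(1)}),\dots,\rho(v^{(L)}))$.
We work with the prior law of $\vartheta$. When $L=1$, the map $\omega\mapsto\rho$ is, for each $\gamma$, a diffeomorphism of the simplex with uniformly bounded Jacobian and $\omega_k\ge e^{-2A}\rho_k$. The density of $\rho$ is therefore bounded below on compact subsets of the open simplex. In particular, gates are always free on a single level.

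We call $\sum_k\rho_k(v)\delta_{(2y-1)z_k}$ the \emph{drift law} at volume $v$ under outcome $y$.

\begin{lemma}\label{lem:close}
Let $\nu,\nu'$ be probability measures on $[-1,1]$ and let $j\ge1$. Suppose that
$|\int f\,d(\nu-\nu')|\le\epsilon\sup_{[-1,1]}|f^{(j)}|$ for every smooth $f$.
Then the increment laws with drift laws $\nu,\nu'$ and scale $\sigma_t$ have KL divergence at most $C_j\epsilon^2$.
\end{lemma}

\begin{proof}
Bound the KL divergence by the $\chi^2$ divergence. In its numerator, apply the hypothesis to $f(z)=\sigma_t^{-1}g((x-z)/\sigma_t)$. Its denominator is at least $\inf_{|z|\le1}f(z)$. Now use Assumption~\ref{ass:noise} with $U=A$.
\end{proof}

\begin{lemma}[Pairing]\label{lem:pair}
Let $Q$ be a measure of mass $b$ on pairs $(\vartheta,\vartheta')$, with both marginals at most the prior. Suppose $\KL(P_{1,\vartheta}\|P_{0,\vartheta'})\le1/2$ for $Q$-almost every pair. Then $\cR_T\ge cb$ and $\Pi\{T\delta_T(1,\theta)\le1\}\ge b$.
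\end{lemma}

\begin{proof}
Write $f_{y,\vartheta}$ for the density of $P_{y,\vartheta}$. Pointwise, $\min(m_0,m_1)\ge\int\min(f_{1,\vartheta},f_{0,\vartheta'})\,dQ$. Pinsker's inequality gives $\int\min(m_0,m_1)\ge b/2$, and Lemma~\ref{lem:reduce} applies. The first marginal of $Q$ is concentrated on $\{T\delta_T\le1/2\}$, which gives the second claim.
\end{proof}

\subsubsection{Small drifts: Theorem~\ref{thm:main} for $d\ge2$, and Theorem~\ref{thm:levels}}

Take $n=4q$ and $L=1$ for Theorem~\ref{thm:main}. Take $n=\min(4q,N)$ for Theorem~\ref{thm:levels}. Let $\Phi_y(\vartheta)\in\mathbb R^{nL}$ list the moments of orders $1,\dots,n$ of the $L$ drift laws. The maps $\Phi_0$ and $\Phi_1$ differ only in the signs of the odd moments.

\paragraph{Step 1: A point where the moments agree.}
The finite-difference identity
\[
\sum_{i=0}^{4q+1}(-1)^i\binom{4q+1}{i}(4q+1-2i)^j=0,\qquad0\le j\le4q,
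\]
shows that the probability measure
\[
2^{-4q}\sum_{i\text{ even}}\binom{4q+1}{i}\,\delta_{(4q+1-2i)/(4q+2)}
\]
shares its first $4q$ moments with its reflection, which is the corresponding sum over odd $i$. It has $q+1$ positive and $q$ negative atoms, all in $(-1,1)$. Mix it equally with $\delta_0$, and divide one positive atom among $d$ informed types. Use these weights at every level. We obtain an interior point $\vartheta^*$ with $\Phi_0(\vartheta^*)=\Phi_1(\vartheta^*)$.

\paragraph{Step 2: The moment maps are submersions.}
First consider $4q$ moments at one level. Choose $2q+1$ types with distinct nonzero drifts. Vary their drifts and weights, compensating with the noise weight. A linear functional that annihilates all these derivatives corresponds to a polynomial of degree at most $4q$, with no constant term, that has a double zero at each of the $2q+1$ drifts. This polynomial must vanish, so the derivative is onto.

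For Theorem~\ref{thm:levels} we adjust $\vartheta^*$. By the preceding paragraph and the implicit function theorem, we can move the other $d-1$ drifts slightly while preserving the first $4q$ moments. We may thus assume that all $N$ drifts are distinct and nonzero, still with equal weight vectors at all levels. The weights alone now give a derivative onto the $n$ moments at each level, since a polynomial of degree at most $n\le N$ with $N+1$ zeros vanishes.

In both settings, $\Phi_0$ and $\Phi_1$ are submersions at $\vartheta^*$ with the same value. By the local normal form for submersions, there is a diffeomorphism $\chi$ between neighborhoods of $\vartheta^*$, fixing $\vartheta^*$, such that $\Phi_0\circ\chi=\Phi_1$.

\paragraph{Step 3: Shrinking the drifts.}
For $0<s\le1$, let $D_s$ multiply all drifts by $s$ and leave the weights fixed. Its Jacobian is $s^N$. Let $Q$ be the image of $c_1s^N$ times Lebesgue measure on a small fixed ball around $\vartheta^*$ under
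\[
\vartheta\longmapsto\bigl(D_s\vartheta,\ D_s\chi(\vartheta)\bigr).
\]
Both marginals have density at most $Cc_1$. Since the gates are free and the density of $\mu$ is bounded below, the marginals are at most the prior for a small $c_1$ independent of $s$.

At each level, the paired drift laws lie in $[-s,s]$ and share $n$ moments. By Taylor's theorem, Lemma~\ref{lem:close} applies with $j=n+1$ and $\epsilon=2s^{n+1}$. The total divergence is thus at most $CTs^{2n+2}$. Take $s=cT^{-1/(2n+2)}$. Lemma~\ref{lem:pair} gives $\cR_T\ge cT^{-N/(2n+2)}$.

If $p\ge3q$, then $n=4q$ and $d\ge2$, so this matches the upper bound. If $p\le3q$, the exponent in Theorem~\ref{thm:levels} is $N/(2N+2)<1/2$. \qed

\subsubsection{Two merging drifts: Theorem~\ref{thm:main} for $d=1$}

Let $B$ be the set of one-level markets with one noise type and $q$ types of each sign, drift magnitudes in $[1/3,2/3]$, and all weights at least $1/(4q+2)$. It has positive volume. Let $\iota$ exchange the informed and adversarial lists. It preserves $B$ and its volume. The drift law of $\vartheta\in B$ under $Y=1$ equals that of $\iota\vartheta$ under $Y=0$. When $p=q$, this pairing already gives $\cR_T\ge c$.

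For $p=q+1$, split the first informed type, with weight $\rho$ and drift $x$, into two types with weights and drifts
\[
\bigl(b\rho,\ x+(1-b)h\bigr),\qquad\bigl((1-b)\rho,\ x-bh\bigr),\qquad b\in[\tfrac13,\tfrac23],\quad0\le h\le s\le\tfrac14.
\]
Call the resulting market $E(\vartheta,b,h)$. The map $E$ is injective with absolute Jacobian $\rho\ge1/(4q+2)$, and the prior density is bounded below on its image. Push a small constant multiple of Lebesgue measure forward under
\[
(\vartheta,b,h)\longmapsto\bigl(E(\vartheta,b,h),\ E(\iota\vartheta,b,h)\bigr).
\]
The result has mass $cs$ and marginals at most the prior.

Splitting preserves the mass and mean of the affected atom. Hence Lemma~\ref{lem:close} applies to the paired drift laws with $j=2$ and $\epsilon=s^2$. Taking $s=cT^{-1/4}$ in Lemma~\ref{lem:pair} gives $\cR_T\ge cT^{-1/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

By Proposition~\ref{prop:sep},
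\[
e^{-1}\Pi\{T\delta_T\le1\}\le\int e^{-T\delta_T}d\Pi\le\int e^{-cT\Lambda^2}d\Pi\le C\int e^{-\sqrt T\Lambda}d\Pi.
\]
The upper bounds follow from \eqref{eq:shell}, together with Lemma~\ref{lem:small} or \eqref{eq:unweighted}. For $d\ge2$, the lower bound follows from the small-drift pairing and Lemma~\ref{lem:pair}.

Let $d=1$. The informed part $\nu^+=\sum_{i=1}^{q+1}\rho_i\delta_{x_i}$ almost surely has $q+1$ distinct atoms. Its $q$-point Gauss quadrature $\tilde\nu$ is a positive measure on $[0,1]$ of the same mass. The classical error formula \cite{Gau} gives, for smooth $f$,
\[
\Bigl|\int f\,d(\nu^+-\tilde\nu)\Bigr|\le\frac{\sup_{[0,1]}|f^{(2q)}|}{(2q)!}\ \min_{V\text{ monic},\ \deg V=q}\int V^2\,d\nu^+.
\]
The choice $V(x)=\prod_{k\le q}(x-x_k)$ bounds the minimum by $\prod_{k\le q}(x_{q+1}-x_k)^2$.

Replacing $\nu^+$ by $\tilde\nu$ leaves a drift law with at most $q$ atoms of each sign. At constant volume, such a law is attainable under $Y=0$. Lemma~\ref{lem:close} therefore gives
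\[
\delta_T(1,\theta)\le C\prod_{k\le q}|x_{q+1}-x_k|^4.
\]
Restrict to $x_{q+1}\in[1/2,1]$ and $x_k=x_{q+1}-b_k/2$ with $b\in[0,1]^q$. By \eqref{eq:vol},
$\Pi\{T\delta_T\le1\}\ge cT^{-1/4}(\log T)^{q-1}$. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

The proofs of Lemmas~\ref{lem:reduce} and~\ref{lem:pair} do not use the form of the model, so both apply here.

\paragraph{Lower bound.}
The component log-densities have uniformly bounded second derivatives. Joint convexity of the KL divergence then gives
$\KL(P_{1,\theta}\|P_{0,\theta})\le CT(\mu_1^2+\mu_3^2)$.
Pair $\theta$ with itself on $\{\mu_1,\mu_3\le c/\sqrt T\}$, a set of prior mass at least $c'/T$.

\paragraph{Upper bound.}
Put $\psi_R(x)=\operatorname{sign}(x)\1\{|x|>R\}$. Under a symmetric density $f$ shifted by $a\ge0$, the mean of $\psi_R$ is $\int_{R-a}^{R+a}f$. Let $\bar\nu$ be the largest admissible $\nu$, and set $\psi=\psi_0-R^{\bar\nu+2}\psi_R$.

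For large $R$ and $a\in[0,1]$, a Gaussian component with drift $a$ gives $\psi$ a mean of at least $a(c-CR^{\bar\nu+2}e^{-cR^2})$. A Student component with drift $-a$ gives a mean of at least $a(cR-C)$. Centered components give mean zero. Fix $R$ so that both coefficients are positive.

Under $P_{1,\theta}$, the statistic $Z=T^{-1/2}\sum_t\psi(\Delta X_t)$ then has mean at least $c\sqrt T(\omega_1\mu_1+\omega_3\mu_3)$. Under $P_{0,\theta}$ its law is reflected. Since $\psi$ is bounded, Hoeffding's lemma and Lemma~\ref{lem:reduce} give
\[
\cR_T\le C\int e^{-c\sqrt T(\omega_1\mu_1+\omega_3\mu_3)}\,d\Pi\le\frac CT\int\frac{d\Pi}{\omega_1\omega_3}.
\]
The last integral is finite because $\alpha_1,\alpha_3>1$. \qed

\end{document}
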